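# MINIMIZING THE MAXIMUM OF GAUSSIAN RAYLEIGH QUOTIENTS BEYOND THE SEMIDEFINITE THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies the nonsmooth problem of minimizing the maximum of $m$ Rayleigh quotients on the sphere $S^{n-1}$, for independent matrices from the Gaussian orthogonal ensemble. For $m=o(n)$, we prove that the semidefinite relaxation ceases to be exact at the scale $m\asymp n^{1/3}$, and we find the limiting probability of exactness. In contrast, the probability that a nonglobal local minimizer exists is at most $Cm/n^{2/3}$. The exponent $2/3$ is sharp for the mean number of local minimizers. For $m=o(n^{2/3})$, with probability tending to one, a Riemannian trust region algorithm applied to a quadratic penalty reaches the global minimum within $\varepsilon$, from every starting point, in a number of iterations polynomial in $n$ and $1/\varepsilon$.

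*Key words and phrases.* Riemannian manifolds, nonsmooth optimization, Rayleigh quotient, trust region method, semidefinite relaxation, Kac–Rice formula.

*AMS Subject Classifications:* 90C26, 49J52, 90C22, 60B20, 65K05.

## 1. INTRODUCTION

Algorithms for nonsmooth optimization on Riemannian manifolds are usually proved to converge to critical points. Geodesic convexity would make such a point a solution, but on a compact connected manifold only constant functions are convex. It is therefore natural to ask when a local method actually solves the problem. We study this question for

$$(1.1)\qquad f^*=\min_{x\in S^{n-1}} f(x),\qquad f(x)=\max_{1\le i\le m}x^TA_ix,$$

where $A_1,\dots,A_m$ are real symmetric matrices.

Grohs and Hosseini [18, Section 5.3] use (1.1) to compare their nonsmooth trust region algorithm with the subgradient method of [13]. In their Table 3 the methods end at different values, and neither is always lower. In the worst case the problem is NP-hard: for the matrices $e_ie_i^T-I/n$, $1\le i\le n$, together with $yy^T$, we have $f^*\le0$ exactly when the entries of $y$ can be split into two groups with equal sums.

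The usual route to a global guarantee is the semidefinite relaxation

$$(1.2)\qquad f_{\rm sdp}=\min_{X\succeq0,\ \operatorname{tr}X=1}\ \max_i\operatorname{tr}(A_iX)=\max_{\mu\ge0,\ \sum\mu_i=1}\lambda_{\min}\Big(\sum_i\mu_iA_i\Big).$$

Always $f_{\rm sdp}\le f^*$, and the relaxation is called *exact* if equality holds. We show that, on Gaussian instances, local minimization keeps solving (1.1) well after exactness is lost.

**Previous Work.** Riemannian methods for maxima of smooth functions appear in [13, 18, 21]. Smooth Riemannian trust region methods and their complexity are treated in [1, 8]. These results concern stationarity.

For $m=2$, exactness follows from Brickman's theorem [10]. Algebraic algorithms solve systems of $m$ quadratic equations in polynomial time when $m$ is fixed [6, 17]. Burer and Ye [11] and Wang and Kılınç-Karzan [28] give sufficient conditions for exactness in other random models of quadratic programs. Amelunxen and Bürgisser [2] give integral formulas for the rank of the solution of a fully Gaussian semidefinite program. Landscape results for low rank factorizations, such as [9], proceed by showing that local minimizers solve the relaxation. The papers [7, 22] treat feasibility of random systems of equations.

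Our method comes from the study of smooth random landscapes. Counting minima through the Kac–Rice formula and an extreme eigenvalue is the method of [4, 16]. A crossover function of the form obtained in Theorem 3.1(ii) was found by Fyodorov for spherical spin glasses [15]. Huang and Sellke [19] pass from counts of critical points to statements about approximate critical points in such models. Section 5 has the same aim, but needs a count that is accurate to a factor $1+o(1)$.

**Contributions.** Let the $A_i$ be independent matrices from the Gaussian orthogonal ensemble. Theorems 3.1 and 4.1 give the following picture, where "whp" means with probability tending to one as $n\to\infty$.

| Number of quotients | Relaxation | Pairs $\pm x$ of local minimizers |
|---|---|---|
| $m\ll n^{1/3}$ | exact whp | exactly one whp |
| $n^{1/3}\ll m\ll n^{2/3}$ | not exact whp | exactly one whp |
| $n^{2/3}\ll m\ll n$ | not exact whp | mean number $\exp\big((1+o(1))\,m^3/(24n^2)\big)$ |

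We also determine the limiting probability of exactness at the scale $n^{1/3}$ and the limiting mean number of local minimizers at the scale $n^{2/3}$. Both come from exact formulas in finite dimension, given in Proposition 3.4.

Theorem 5.1 makes the first two rows algorithmic. For $m=o(n^{2/3})$, whp, a trust region algorithm on a smooth penalty function finds a point with $f(x)\le f^*+\varepsilon$ in polynomially many iterations, from every starting point. The polynomial has large degree, and we have not optimized it.

To our knowledge, neither scale was known for (1.1). In the last row we determine only the mean number of local minimizers. We do not prove that nonglobal ones occur whp.

## 2. PRELIMINARIES

The letter $C$ denotes positive absolute constants, which may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A scalar added to a matrix means that multiple of the identity. The compression of a symmetric operator $K$ to a subspace $T$ is $K|_T$. We put $\det_+K=\det K$ if $K\succeq0$, and $\det_+K=0$ otherwise. Empty matrices are positive definite and have determinant one.

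A $\mathrm{GOE}(N)$ matrix is a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $1$ on the diagonal and $1/2$ off it.

**Assumption 2.1.** *Throughout, $A_1,\dots,A_m$ are independent $\mathrm{GOE}(n)$ matrices and $n\ge2$. Limits are taken as $n\to\infty$, with $m=m(n)$.*

The eigenvalues $\lambda_1<\dots<\lambda_N$ of a $\mathrm{GOE}(N)$ matrix have joint density proportional to

$$(2.1)\qquad \prod_{i<j}(\lambda_j-\lambda_i)\prod_i\varphi(\lambda_i).$$

Define $\ell$, $u$ and $\gamma_j$ by

$$\ell=-\lambda_1=\sqrt{2N}\,(1+u),\qquad \gamma_j=\lambda_j-\lambda_1 .$$

We use the following known facts.

- **(G1)** The empirical distribution of the $\lambda_j/\sqrt{2N}$ converges in probability to the density $\frac2\pi\sqrt{1-x^2}$, and $\mathbb E\ell\le\sqrt{2N}$. Each $\lambda_j$ differs from its median by more than $z$ with probability at most $2e^{-z^2/2}$; see [3, 12].
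- **(G2)** For fixed $J$, the variables $\sqrt2N^{1/6}(-\lambda_j-\sqrt{2N})$, $j\le J$, converge jointly in law to the first $J$ points of the $\mathrm{Airy}_1$ point process $\xi_1>\xi_2>\cdots$, and $\xi_j\to-\infty$ almost surely [24]. In particular $2N^{2/3}u\Rightarrow\xi_1$, which has the Tracy–Widom law [26]. The process has a two-point correlation function [14], so $\xi_1-\xi_2$ has no atoms.
- **(G3)** $\mathbb P(u\le-z)\le Ce^{-N^2z^3/C}$ for $0<z\le1$; see [20, Theorem 1].

**Lemma 2.2.** *Let $R=\sum_{j\ge2}1/\gamma_j$. Then $R/\sqrt{2N}\to1$ in probability.*

*Proof.* The logarithmic derivative of (2.1) in $\lambda_1$ is $\ell-R$. The density vanishes at $\lambda_1=-\infty$ and at $\lambda_1=\lambda_2$, so $\mathbb ER=\mathbb E\ell\le\sqrt{2N}$. On the other hand, (G1) and (G2) give, for every $\eta>0$,

$$\frac R{\sqrt{2N}}\ge\frac1\pi\int_{-1}^1\frac{\sqrt{1-x^2}}{1+x+\eta}\,dx-o_P(1).$$

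The first term tends to $1$ as $\eta\downarrow0$. A nonnegative variable that has mean at most $1$ and is at least $1-o_P(1)$ converges to $1$ in probability. $\square$

Let $T_x=x^\perp$ be the tangent space at $x\in S^{n-1}$. For $v\in\mathbb R^m$ set $A_v=\sum v_iA_i$ and

$$q(x)=(x^TA_ix)_{i\le m},\qquad G(x)v=A_vx-\langle v,q(x)\rangle x,\qquad K_v(x)=\big(A_v-\langle v,q(x)\rangle\big)\big|_{T_x}.$$

Then $Gv$ and $K_v$ are the Riemannian gradient and Hessian of $\frac12\langle v,q\rangle$. At a fixed $x$, orthogonal invariance shows that the following are independent: the standard Gaussian vector $q$; the map $G:\mathbb R^m\to T_x$, which has independent $N(0,1/2)$ entries; and the $\mathrm{GOE}(n-1)$ matrices $A_i|_{T_x}$.

Finally we recall the Kac–Rice formula [5, Chapter 6]. Let $\Psi$ be a smooth section of a Euclidean vector bundle over a Riemannian manifold $Z$. Suppose that $\Psi$ depends linearly on $A=(A_1,\dots,A_m)$ and that $A\mapsto\Psi(z)$ is onto for every $z$. If the rank of the bundle exceeds $\dim Z$, then almost surely $\Psi$ has no zero. If it equals $\dim Z$, then almost surely all zeros are nondegenerate, and for every Borel function $\chi\ge0$,

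$$(2.2)\qquad \mathbb E\sum_{\Psi(z)=0}\chi(z,A)=\int_Z p_z(0)\,\mathbb E\big[\,|\det D\Psi(z)|\,\chi(z,A)\ \big|\ \Psi(z)=0\big]\,dz,$$

where $p_z$ is the density of $\Psi(z)$.

## 3. THE NUMBER OF LOCAL MINIMIZERS

Let $\mathcal N\ge1$ be the number of pairs $\pm x$ of local minimizers of $f$, and put

$$\kappa=m/n^{2/3}.$$

**Theorem 3.1.** *Under Assumption 2.1 the following hold.*

*(i) For all $n$ and $m$, $\ \mathbb P(\mathcal N\ge2)\le C\kappa$.*

*(ii) If $\kappa\to\alpha\in[0,\infty)$, then*

$$\mathbb E\mathcal N\to e^{\alpha^3/24}\,\mathbb E\,e^{-\alpha\xi_1/2},$$

*and whp $q_1(x)=\dots=q_m(x)$ at every local minimizer $x$.*

*(iii) If $\kappa\to\infty$ and $m=o(n)$, then $\log\mathbb E\mathcal N=(1+o(1))\,m^3/(24n^2)$.*

Since $\mathbb E\xi_1<0$, Jensen's inequality shows that the limit in (ii) exceeds $1$ for every $\alpha>0$. The proof of the theorem has three steps: a description of the local minimizers, an exact formula for their mean number, and an estimate of that formula.

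**3.1. Stationary pairs.** For a nonempty set $S\subset\{1,\dots,m\}$, let $\mathbb R^S\subset\mathbb R^m$ consist of the vectors supported in $S$. Write

$$s=|S|,\qquad k=s-1,\qquad N=n-k,\qquad e=s^{-1/2}\mathbf 1_S,\qquad V=\mathbb R^S\cap e^\perp,$$

and let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $V$.

**Definition 3.2.** *A stationary pair with active set $S$ consists of $x\in S^{n-1}$ and a unit vector $w\in\mathbb R^S$, positive on $S$, such that $G(x)w=0$ and $S=\{i:q_i(x)=f(x)\}$. We denote by $T$ the orthogonal complement of $G(\mathbb R^S)$ in $T_x$.*

**Lemma 3.3.** *Almost surely the following hold.*

*(a) Every Clarke critical point of $f$ belongs to exactly one stationary pair. At this pair $\dim T=N-1$, and both $K_w$ and $K_w|_T$ are nonsingular.*

*(b) The point is a local minimizer if and only if $K_w|_T\succ0$.*

*(c) The relaxation is exact if and only if some stationary pair has $K_w\succ0$. There is at most one such pair, up to the sign of $x$.*

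*Proof.* (a) For $x\in S^{n-1}$ and positive unit vectors $w\in\mathbb R^S$, consider

$$\Psi(x,w)=(G(x)w,\ \Pi q(x))\in T_x\times V.$$

The Kac–Rice formula applies, so almost surely all zeros are nondegenerate. Appending the component $q_j-q_i$, with $i\in S$ and $j\notin S$, shows that no zero satisfies $q_j=q_i$.

At a critical point, a convex combination of the active gradients vanishes. If $S$ is its support, we obtain a zero of $\Psi$. By the last observation, $S$ is the whole active set.

At a zero,

$$D\Psi(d,\omega)=(K_wd+G\omega,\ 2\Pi G^*d).$$

Let $G_\perp$ be the restriction of $G$ to $\mathbb R^S\cap w^\perp$, and let $c=\langle w,e\rangle>0$. The map $\Pi:\mathbb R^S\cap w^\perp\to V$ has determinant $\pm c$. Nondegeneracy forces $G_\perp$ to be injective, and block elimination gives

$$(3.1)\qquad |\det D\Psi|=2^kc\,\det(G_\perp^*G_\perp)\,\big|\det K_w|_T\big|.$$

Thus $w$ is unique, $\dim T=N-1$, and $K_w|_T$ is nonsingular. Conditionally on $\Psi(x,w)=0$, the matrix $K_w$ is almost surely nonsingular. By (2.2), it is almost surely nonsingular at every zero.

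(b) Write (1.1) as the minimization of $y$ subject to $q_i(x)\le y$. By (a), the active constraint gradients are linearly independent and their multipliers are positive. The critical subspace is $T\times\{0\}$. The second order necessary and sufficient conditions [23, Chapter 12] give the claim.

(c) Suppose the relaxation is exact. For a global minimizer $x$ and an optimal $\mu$ in (1.2),

$$f(x)=\lambda_{\min}(A_\mu)\le x^TA_\mu x\le f(x).$$

So $\mu$ is supported on the active set and $x$ is a lowest eigenvector of $A_\mu$. With $w=\mu/\|\mu\|$ we get $K_w\succeq0$, and hence $K_w\succ0$ by (a).

Conversely, let a stationary pair have $K_w\succ0$, and put $\mu=w/\sum w_i$. Then $f(x)$ is the lowest eigenvalue of $A_\mu$, and this eigenvalue is simple. Hence the relaxation is exact and $\pm x$ are the only global minimizers. $\square$

**3.2. Exact formulas.** Let $D=\{t\in V:t_i>-s^{-1/2}\text{ for }i\in S\}$, and define

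$$(3.2)\qquad W_s(\ell)=\frac{2^k\,\Gamma(\frac{n+1}2)}{\Gamma(\frac{N+1}2)}\int_D\frac{e^{-\ell^2\|t\|^2/2}}{(2\pi)^{k/2}(1+\|t\|^2)^{s/2}}\ \Phi\Big(-\ell\sqrt{\tfrac{1+\|t\|^2}{s}}\Big)^{m-s}dt .$$

For $s=1$ the integral means evaluation at $t=0$. Let $\overline W_s\ge W_s$ be the same expression with $D$ replaced by $V$ and the factor $\Phi(\cdot)^{m-s}$ removed. Define also the random $k\times k$ matrix

$$(3.3)\qquad \Sigma_s=\ell+H'-\sum_{j=2}^N\frac{b_jb_j^T}{\gamma_j}.$$

Here $\ell$ and the $\gamma_j$ come from a $\mathrm{GOE}(N)$ matrix, $H'$ is $\mathrm{GOE}(k)$, and $b_j\sim N(0,\frac12I_k)$. The two matrices and the vectors $b_j$ are mutually independent.

**Proposition 3.4.** *For $m<n$,*

$$\mathbb E\mathcal N=\sum_{s=1}^m\binom ms\mathbb E\,W_s(\ell),\qquad \mathbb P(f_{\rm sdp}=f^*)=\sum_{s=1}^m\binom ms\mathbb E\big[W_s(\ell)\mathbf 1_{\Sigma_s\succ0}\big].$$

*The $s$-th terms use $N=n-s+1$ and account for the active sets of size $s$.*

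*Proof.* Fix $S$, apply (2.2) to $\Psi$, and identify $x$ with $-x$. Half the volume of the sphere is $\pi^{n/2}/\Gamma(n/2)$, and the density of $\Psi$ at zero is $\pi^{-(n-1)/2}(2\pi)^{-k/2}$. Parametrize the multiplier by

$$w=c(e+t),\qquad t\in D,\qquad c=(1+\|t\|^2)^{-1/2},\qquad dw=c^{k+1}dt.$$

Condition on $\Psi(x,w)=0$. The quotients indexed by $S$ then equal $a/\sqrt s$, where $a=\langle e,q\rangle$ is standard normal. Given $a$, all other quotients are smaller with probability $\Phi(a/\sqrt s)^{m-s}$. The law of $G_\perp$ is unchanged, and Gram–Schmidt orthogonalization gives

$$\mathbb E\det(G_\perp^*G_\perp)=2^{-k}\frac{(n-1)!}{(N-1)!}.$$

Given $G_\perp$ and $q$, in the decomposition $T_x=T\oplus T^\perp$ we have

$$K_w=\begin{pmatrix}H&B^T\\B&H'\end{pmatrix}-ca .$$

The blocks are independent, $H$ is $\mathrm{GOE}(N-1)$, $H'$ is $\mathrm{GOE}(k)$, and $B$ has independent $N(0,1/2)$ entries. By (3.1) and Lemma 3.3(b), the mean number of pairs of local minimizers with active set $S$ is

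$$(3.4)\qquad \frac{\sqrt\pi}{\Gamma(n/2)}\frac{(n-1)!}{(N-1)!}\int_D\frac{c^{k+2}}{(2\pi)^{k/2}}\int_{\mathbb R}\varphi(a)\,\Phi(a/\sqrt s)^{m-s}\,\mathbb E\det{}_+(H-ca)\,da\,dt .$$

For every Borel function $\chi\ge0$,

$$(3.5)\qquad \frac{\sqrt\pi}{\Gamma(N/2)}\int_{\mathbb R}\varphi(z)\,\mathbb E\big[\det{}_+(H-z)\,\chi(z,\operatorname{spec}H)\big]dz=\mathbb E\,\chi(\lambda_1,\{\lambda_2,\dots,\lambda_N\}).$$

Indeed, the two sides are proportional by (2.1). The constant is fixed by (3.4) with $m=1$ and $n=N$, since a single Rayleigh quotient almost surely has one pair of local minimizers.

Substitute $z=ca$ in (3.4), so that $\varphi(a)\,da=c^{-1}e^{-z^2\|t\|^2/2}\varphi(z)\,dz$, and apply (3.5). The duplication formula gives

$$\frac{\Gamma(N/2)\,\Gamma(n)}{\Gamma(n/2)\,\Gamma(N)}=\frac{2^k\,\Gamma(\frac{n+1}2)}{\Gamma(\frac{N+1}2)},$$

so (3.4) equals $\mathbb EW_s(\ell)$. Summing over $S$ proves the first formula.

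By Lemma 3.3(c), the number of stationary pairs with $K_w\succ0$, up to sign, is the indicator of exactness. To count them, insert the condition that the Schur complement $H'-z-B(H-z)^{-1}B^T$ be positive definite. In an eigenbasis of $H$, identity (3.5) turns this matrix into $\Sigma_s$. $\square$

**3.3. Estimates.** In this subsection $n\ge8$ and $s\le m\le n/2$. Put $\theta=e^{-n/(8m)}$.

**Lemma 3.5.** *For $|u|\le1/2$,*

$$(3.6)\qquad \overline W_s(\ell)=\exp\Big(\frac{k^3}{24N^2}-ku+O\Big(ku^2+\frac{k^2|u|}N+\frac kN+\frac{k^4}{N^3}\Big)\Big).$$

*Moreover, $W_m(\ell)$ is at least $(1-\theta)^m$ times an expression of this form with $s=m$.*

*Proof.* The case $k=0$ is trivial. Otherwise put $p=k/\ell^2$, and note that $\ell^2\ge N/2\ge n/4$. Let $\mathcal J$ be the integral in the definition of $\overline W_s$.

For an upper bound, substitute $v=t/\sqrt{1+\|t\|^2}$. Then

$$\frac{dt}{(1+\|t\|^2)^{s/2}}=\sqrt{1+\|t\|^2}\,dv\le e^{\|t\|^2/2}dv,\qquad \|t\|^2=\frac{\|v\|^2}{1-\|v\|^2}\ge(1+p)^2\|v\|^2-p^2 .$$

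The last inequality compares the convex function $r/(1-r)$ with a tangent line. With $h=\ell^2-1$, Gaussian integration gives

$$\mathcal J\le h^{-k/2}(1+p)^{-k}e^{hp^2/2}.$$

For a lower bound, use $\log(1+r)\le\log(1+p)+(r-p)/(1+p)$ with $r=\|t\|^2$. With $h'=\ell^2+s/(1+p)$ we obtain

$$\mathcal J\ge(1+p)^{-s/2}\,e^{sp/(2+2p)}\,(h')^{-k/2}.$$

If we integrate over $D$ only, this bound is multiplied by $\mathbb P(Z\in\sqrt{h'}D)$, where $Z$ is a standard Gaussian vector in $V$. Šidák's inequality [25] states that the probability of a symmetric coordinate box, under a centered Gaussian law, is at least the product of the marginal probabilities. So this factor is at least $(1-e^{-\ell^2/(2s)})^s\ge(1-\theta)^m$.

The logarithms of both bounds for $\mathcal J$ equal

$$-k\log\ell-\frac{kp}2+\frac{kp^2}2+O(p+kp^3).$$

Since $(\log\Gamma)'(x+\frac12)=\log x+O(x^{-2})$, the logarithm of the prefactor in (3.2) is

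$$\frac k2\log(2N)+\frac{k^2}{4N}-\frac{k^3}{12N^2}+O\Big(\frac kN+\frac{k^4}{N^3}\Big).$$

Add the two expressions and insert $p=k/(2N(1+u)^2)$. The terms $k^2/(4N)$ cancel up to the stated error, and $\frac18-\frac1{12}=\frac1{24}$. $\square$

**Lemma 3.6.** *Let*

$$\Lambda=\exp\Big(\frac{\kappa^3}{24}+C(1+\kappa^3)\frac mn+C(\kappa+\kappa^{3/2})\Big),$$

*with $C$ sufficiently large. Then*

$$\|\overline W_s(\ell)\|_{L^2}\le\Lambda+Ce^{-n^2/C},\qquad \|W_s(\ell)\|_{L^2}\le\theta^{m-s}\Lambda+Ce^{-n^2/C}.$$

*Proof.* The integral $\mathcal J$ is bounded by the volume of $S^k$, so $\overline W_s\le e^{Cm\log n}$ everywhere. By (G3), the event $u<-1/2$ contributes at most $Ce^{-n^2/C}$ to either norm.

Suppose $u\ge-1/2$. Since $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, we have $W_s\le\theta^{m-s}\overline W_s$. The function $\overline W_s$ is nonincreasing in $\ell>0$, so (3.6) gives

$$\overline W_s\le\exp\Big(\frac{\kappa^3}{24}+C(1+\kappa^3)\frac mn+C\kappa\zeta\Big),\qquad \zeta=N^{2/3}\min\{\max\{-u,0\},\tfrac12\}.$$

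By (G3), $\mathbb P(\zeta\ge z)\le Ce^{-z^3/C}$. Hence $\mathbb Ee^{y\zeta}\le e^{C(y+y^{3/2})}$ for $y\ge0$, which proves both bounds. $\square$

*Proof of Theorem 3.1.* Proposition 3.4 and Lemma 3.6 give

$$(3.7)\qquad \sum_{s<m}\binom ms\mathbb EW_s\le\big((1+\theta)^m-1\big)\Lambda+Ce^{-n^2/C},\qquad \mathbb E\mathcal N\le(1+\theta)^m\Lambda+Ce^{-n^2/C}.$$

(i) We may assume $\kappa\le1$ and $n\ge8$. Then $m\theta\le me^{-n^{1/3}/8}\le C\kappa$ and $\Lambda\le1+C\kappa$. Since $\mathcal N\ge1$,

$$\mathbb P(\mathcal N\ge2)\le\mathbb E\mathcal N-1\le C\kappa .$$

(ii) Here $m\theta\to0$ and $\Lambda$ is bounded. So the first sum in (3.7) tends to zero, which proves the assertion about active sets. For $s=m$, the error term in (3.6) tends to zero in probability, and $ku\Rightarrow\alpha\xi_1/2$ by (G2). Lemma 3.5 therefore gives

$$(3.8)\qquad W_m(\ell)\Rightarrow e^{\alpha^3/24-\alpha\xi_1/2}.$$

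These variables are bounded in $L^2$, so their means converge.

(iii) Since $\kappa^3=m(m/n)^2$ and $m=o(n)$, we have $m\theta=o(\kappa^3)$. The upper bound follows from (3.7). For the lower bound, keep only $s=m$ and the event $|u|\le MN^{-2/3}$. For a large constant $M$, this event has probability bounded away from zero by (G2). On it, Lemma 3.5 gives $\log W_m\ge(1-o(1))\kappa^3/24$. $\square$

## 4. THE SEMIDEFINITE RELAXATION

A local minimizer needs $K_w$ to be positive definite only on $T$, whereas exactness needs this on the whole tangent space. The second requirement fails much earlier.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, that $m=o(n)$, and that $m/n^{1/3}\to\beta\in[0,\infty]$. Then*

$$\mathbb P(f_{\rm sdp}=f^*)\to\mathbb P(\xi_1-\xi_2>\beta).$$

*In particular, the limit is $1$ for $\beta=0$ and $0$ for $\beta=\infty$.*

The reason is that the smallest eigenvalue of (3.3) is governed by the first spectral gap.

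**Lemma 4.2.** *If $k\ge1$ and $k/N^{1/3}\to\beta<\infty$, then*

$$\frac{\lambda_{\min}(\Sigma_s)}{\sqrt{N/2}}\Rightarrow1-\frac{\beta}{\xi_1-\xi_2}.$$

*Proof.* We have $\ell/\sqrt{N/2}\to2$ in probability and $\|H'\|=O_P(\sqrt k)=o_P(\sqrt N)$. Fix $J\ge2$, and split the sum in (3.3) into $U_{\le J}+U_{>J}$ according to the index $j$.

The norm of $U_{\le J}$ equals that of the Gram matrix $\big(\langle b_i,b_j\rangle/\sqrt{\gamma_i\gamma_j}\big)_{2\le i,j\le J}$. Since $N^{-1/3}\langle b_i,b_j\rangle\to\beta\delta_{ij}/2$ in probability, (G2) gives

$$\|U_{\le J}\|/\sqrt{N/2}\Rightarrow\beta/(\xi_1-\xi_2).$$

Given the eigenvalues, the mean of $U_{>J}$ is the scalar $\frac12\sum_{j>J}\gamma_j^{-1}$. By Lemma 2.2 and (G2), this equals $(1+o_P(1))\sqrt{N/2}$. For deterministic $a_j\ge0$, Bernstein's inequality and a $1/4$-net of $S^{k-1}$ give

$$\mathbb E\Big\|\sum_ja_j\big(b_jb_j^T-\tfrac12\big)\Big\|\le C\Big(\Big(k\sum_ja_j^2\Big)^{1/2}+k\max_ja_j\Big);$$

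see [27, Sections 2.8 and 4.4]. We have $\sum_{j>J}\gamma_j^{-2}\le R/\gamma_{J+1}$. Hence the conditional mean deviation of $U_{>J}/\sqrt N$ is at most

$$C\Big(\big(\eta_JR/\sqrt N\big)^{1/2}+\eta_J\Big),\qquad \eta_J=\frac k{\sqrt N\gamma_{J+1}}\Rightarrow\frac{\sqrt2\,\beta}{\xi_1-\xi_{J+1}}.$$

This tends to zero in probability when first $N\to\infty$ and then $J\to\infty$. Weyl's inequality now gives the limit $2-1-\beta/(\xi_1-\xi_2)$. $\square$

*Proof of Theorem 4.1.* For $m=1$ the relaxation is exact, so assume $m\ge2$.

Let $\beta<\infty$. Then $\kappa\to0$. By (3.7), the terms $s<m$ in Proposition 3.4 are negligible. By (3.8) and Lemma 3.6, $W_m\to1$ in $L^1$. The probability of exactness is therefore $\mathbb P(\Sigma_m\succ0)+o(1)$. Lemma 4.2 gives the result, because $\xi_1-\xi_2$ has no atoms.

Let $\beta=\infty$. Testing $\Sigma_s\succ0$ on $b_2/\|b_2\|$ gives $\ell+Z>\|b_2\|^2/\gamma_2$, where $Z$ is standard normal. Outside an event of probability $Ce^{-k/C}$, we have $\|b_2\|^2\ge k/4$ and $\ell+Z\le3\sqrt n$. Consequently

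$$(4.1)\qquad \mathbb P(\Sigma_s\succ0)\le Ce^{-k/C}+\mathbb P\Big(\gamma_2\ge\frac k{12\sqrt n}\Big).$$

By passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity.

If $\kappa$ is bounded, only $s=m$ matters, by (3.7). Since $\gamma_2=O_P(n^{-1/6})$, the right side of (4.1) tends to zero. Lemma 3.6 and the Cauchy–Schwarz inequality finish this case.

If $\kappa\to\infty$, then $\Lambda\le e^{C\kappa^3}$. For $s\ge m/2$, the concentration bound in (G1) shows that (4.1) is at most $Ce^{-m^2/(Cn)}$. Apply the Cauchy–Schwarz inequality to these terms, and use $\theta^{m-s}\le e^{-n/16}$ for the others. This gives

$$\mathbb P(f_{\rm sdp}=f^*)\le C(1+\theta)^me^{C\kappa^3-m^2/(Cn)}+2^me^{C\kappa^3-n/16}+o(1).$$

The right side tends to zero, because $m\theta=o(\kappa^3)$, $\kappa^3=o(m^2/n)$ and $m=o(n)$. $\square$

## 5. A TRUST REGION ALGORITHM

Uniqueness of the local minimizer does not by itself bound a running time, since an algorithm may stall at a point that is nearly a local minimizer. We now exclude such points for a smooth penalty function.

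Take $S=\{1,\dots,m\}$ in the notation of Section 3. Given $0<\varepsilon\le1$, put $\tau=\varepsilon/n^2$ and

$$F(x)=\frac12\langle e,q(x)\rangle+\frac1{4\tau}\|\Pi q(x)\|^2 .$$

At each $x$ write

$$a=\langle e,q\rangle,\qquad t=\Pi q/\tau,\qquad v=e+t,\qquad c=1/\|v\|,\qquad w=cv,$$

and let $Y$ be the restriction of $G$ to $V$. Then

$$(5.1)\qquad \operatorname{grad}F=Gv,\qquad \operatorname{Hess}F=K_v+\frac2\tau YY^*,\qquad \langle w,q\rangle=c(a+\tau\|t\|^2).$$

We call $x$ *$\tau$-stationary* if $\|\operatorname{grad}F(x)\|\le\tau^6$ and $\operatorname{Hess}F(x)\succeq-\tau$.

---

**Algorithm 1** A trust region algorithm for (1.1)

1. **Input:** $x_1\in S^{n-1}$ and $\varepsilon\in(0,1]$. Set $\tau=\varepsilon/n^2$ and $j=1$.
2. If $x_j$ is $\tau$-stationary, stop and return $x_j$.
3. Let $d_j$ minimize $\langle\operatorname{grad}F(x_j),d\rangle+\frac12\langle\operatorname{Hess}F(x_j)d,d\rangle$ over $d\in T_{x_j}$ with $\|d\|\le\tau^8$.
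4. Set $x_{j+1}=\exp_{x_j}(d_j)$, increase $j$ by one, and go to step 2.

---

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, that $m=o(n^{2/3})$, and that $\varepsilon=\varepsilon(n)\in(0,1]$. With probability tending to one, both of the following hold.*

*(i) Every $\tau$-stationary point satisfies $f(x)\le f^*+\varepsilon$.*

*(ii) From every starting point, Algorithm 1 stops after at most $8(n^2/\varepsilon)^{19}$ steps.*

Part (i) applies to any method that finds approximate second order critical points of $F$, including the trust region method with adaptive radius analyzed in [8].

Let $\Omega$ be the event that, for every unit vector $w\in\mathbb R^m$,

$$\|A_w\|\le1.1\sqrt{2n}\qquad\text{and}\qquad\lambda_{m+1}(A_w)\le-0.9\sqrt{2n}.$$

The next three lemmas assume the hypotheses of Theorem 5.1 and that $n$ is large. Their $o(1)$ terms are deterministic and uniform in $\varepsilon$.

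**Lemma 5.2.** *We have $\mathbb P(\Omega)\to1$. On $\Omega$, the function $F$ and its covariant derivatives of order at most three are bounded by $\tau^{-2}$, and $\|t\|\le3/4$ at every $\tau$-stationary point.*

*Proof.* For a fixed unit vector $w$, the matrix $A_w$ is $\mathrm{GOE}(n)$. By (G1) and $m=o(n)$, the two inequalities hold with the constants $1.01$ and $-0.99$ outside an event of probability $Ce^{-n/C}$. Take a union bound over a $0.01$-net of $S^{m-1}$ with at most $300^m$ points. Linearity in $w$ and Weyl's inequality then give $\mathbb P(\Omega)\to1$.

On $\Omega$, the map $q$ and its derivatives of order at most three have operator norm at most $C\sqrt n$. The corresponding bound for $F$ is $Cn/\tau\le\tau^{-2}$.

The subspace $\ker Y^*\subset T_x$ has codimension at most $m$ in $\mathbb R^n$. At a $\tau$-stationary point, (5.1) gives $K_w\succeq-\tau$ on this subspace. By the Courant–Fischer theorem,

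$$-1.1\,c\sqrt{2n}\le ca\le\langle w,q\rangle\le\lambda_{m+1}(A_w)+\tau\le-0.9\sqrt{2n}+\tau .$$

Thus $c\ge0.8$, which means $\|t\|\le3/4$. $\square$

We now introduce a smoothed count of local minimizers. Let $\sigma=\tau^5$, let $|B_\sigma|$ be the volume of a ball of radius $\sigma$ in $\mathbb R^{n-1}$, and put

$$\mathcal M=\frac1{|B_\sigma|}\int_{S^{n-1}/\pm}\mathbf 1\{\|\operatorname{grad}F\|\le\sigma,\ \|t\|\le1\}\ \det{}_+(\operatorname{Hess}F+2\tau)\,dx .$$

Because of the shift $2\tau$, a $\tau$-stationary point receives nearly full weight even when its Hessian is singular.

**Lemma 5.3.** *On $\Omega$, the ball of radius $\tau^4$ about any $\tau$-stationary point contributes at least $1-o(1)$ to $\mathcal M$.*

*Proof.* Let $x_0$ be such a point and let $L=\operatorname{Hess}F(x_0)$. Since $L\succeq-\tau$, we have $L+2\tau\succeq\tau$ and $\|Ld\|\le\|(L+2\tau)d\|$ for all $d$. The ellipsoid

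$$\mathcal E=\{d\in T_{x_0}:\|(L+2\tau)d\|\le(1-2\tau)\sigma\}$$

lies in the ball of radius $\tau^4$. Its volume is $(1-2\tau)^{n-1}|B_\sigma|/\det(L+2\tau)$.

Let $x=\exp_{x_0}d$ with $d\in\mathcal E$, and identify the tangent spaces by parallel translation. Taylor's formula and Lemma 5.2 give

$$\|\operatorname{grad}F(x)\|\le\tau^6+(1-2\tau)\sigma+\tau^6=\sigma,$$

$$\operatorname{Hess}F(x)+2\tau\succeq L+2\tau-\tau^2\succeq(1-\tau)(L+2\tau).$$

Also $\|t(x)\|\le3/4+C\sqrt n\,\tau^3\le1$, and the Jacobian of $\exp_{x_0}$ on $\mathcal E$ is $1-o(1)$. The contribution is therefore at least $(1-o(1))(1-2\tau)^{n-1}(1-\tau)^{n-1}$. This tends to $1$, since $n\tau\to0$. $\square$

**Lemma 5.4.** *We have $\mathbb E[\mathcal M\mathbf 1_\Omega]\le1+o(1)$.*

*Proof.* Fix $x$ and suppose $\|t\|\le1$, so that $c^2\ge1/2$. Almost surely $T=\ker Y^*$ has dimension $N-1$. On $\Omega$ we have $|a|\le2\sqrt n$ and $\|K_w\|+2\tau\le4\sqrt n$.

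The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Applying this to $T\oplus T^\perp$ and using (5.1), we get on $\Omega$

$$(5.2)\qquad c^{n-1}\det{}_+(\operatorname{Hess}F+2\tau)\le\det{}_+(K_w|_T+2\tau)\,\Big(\frac{2c}\tau\Big)^k\det(Y^*Y+\eta),\qquad \eta=3\sqrt n\,\tau .$$

From here on we retain from $\Omega$ only the restriction $|a|\le2\sqrt n$.

Given $q$, the density of $\operatorname{grad}F=Gv$ is at most $c^{n-1}\pi^{-(n-1)/2}$. Condition also on $Gv=g$, where $\|g\|\le\sigma$. We claim that

$$(5.3)\qquad \mathbb E\big[\det(Y^*Y+\eta)\mid q,\ Gv=g\big]\le(1+o(1))\,c^2P_k,\qquad P_j=\prod_{i=1}^j\frac{n-i}2 .$$

For $k=0$ this is trivial. Otherwise choose an orthonormal basis of $V$ whose first vector is parallel to $t$. The other basis vectors are orthogonal to $v$. So the columns of $Y$ are conditionally independent, and all but the first have law $N(0,\frac12I)$. The first has mean $c^2\|t\|g$ and covariance $\frac{c^2}2I$.

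By Gram–Schmidt orthogonalization, $\det Y^*Y$ has conditional mean at most $(c^2+\sigma^2)P_k$. Each principal minor of order $j$ has conditional mean at most $2P_j\le2P_k$. Expanding in principal minors bounds the left side of (5.3) by

$$P_k\big(c^2+\sigma^2+2((1+\eta)^k-1)\big).$$

Since $k\eta\to0$, the claim follows.

Given $q$ and $G$, we have $K_w|_T+2\tau=H-z$, where $H$ is $\mathrm{GOE}(N-1)$ and

$$z=c(a+\tau\|t\|^2)-2\tau .$$

The vector $t$ is independent of $a$ and has density at most $\tau^k(2\pi)^{-k/2}$. Combining (5.2) and (5.3) and integrating over $x$, we obtain

$$\mathbb E[\mathcal M\mathbf 1_\Omega]\le(1+o(1))\frac{\sqrt\pi}{\Gamma(n/2)}\frac{(n-1)!}{(N-1)!}\int_{\|t\|\le1}\frac{c^{k+2}}{(2\pi)^{k/2}}\int_{|a|\le2\sqrt n}\varphi(a)\,\mathbb E\det{}_+(H-z)\,da\,dt .$$

On this domain $a=z/c+O(\tau)$, so $\varphi(a)\,da\le(1+o(1))\,c^{-1}\varphi(z/c)\,dz$. Enlarge the domain to $V\times\mathbb R$ and apply (3.5), as in the proof of Proposition 3.4. The bound becomes $(1+o(1))\,\mathbb E\overline W_m(\ell)$. By Lemma 3.6 this is at most $1+o(1)$, because $\kappa\to0$. $\square$

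*Proof of Theorem 5.1.* (i) Let $\mathcal B$ be the event that two $\tau$-stationary points have distance greater than $2\tau^4$ in $S^{n-1}/\pm$. A global minimizer of $F$ is $\tau$-stationary, so Lemma 5.3 gives

$$\mathcal M\mathbf 1_\Omega\ge(1-o(1))(\mathbf 1_\Omega+\mathbf 1_{\Omega\cap\mathcal B}).$$

Lemmas 5.2 and 5.4 now imply $\mathbb P(\mathcal B)\to0$. On $\Omega\setminus\mathcal B$, every $\tau$-stationary point $x$ lies within $2\tau^4$ of a global minimizer of $F$. Hence $F(x)\le\min F+2\tau^6$.

By Theorem 3.1(ii), whp a global minimizer $x^*$ of $f$ satisfies $\Pi q(x^*)=0$. Then $\min F\le F(x^*)=\frac12\sqrt m\,f^*$. Since $q=ae+\tau t$ and $\|t(x)\|\le1$,

$$f(x)\le\frac{a}{\sqrt m}+\tau\le\frac{2F(x)}{\sqrt m}+\tau\le f^*+4\tau^6+\tau\le f^*+\varepsilon .$$

(ii) Work on $\Omega$, and suppose that $x_j$ is not $\tau$-stationary. If the gradient has norm greater than $\tau^6$, a steepest descent step of length $\tau^8$ lowers the model by at least $\tau^{14}/2$. Otherwise the Hessian has an eigenvalue below $-\tau$. A step of length $\tau^8$ along a corresponding eigenvector, with a suitable sign, then lowers the model by at least $\tau^{17}/2$.

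The Taylor remainder on the trust region is at most $\tau^{22}/6$. Thus every step lowers $F$ by at least $\tau^{17}/4$. Since $|F|\le\tau^{-2}$, there are at most $8\tau^{-19}$ steps. $\square$

## 6. CONCLUSIONS

For the maximum of independent Gaussian Rayleigh quotients, exactness of the semidefinite relaxation and absence of nonglobal local minimizers are distinct phenomena. When $n^{1/3}\ll m\ll n^{2/3}$, whp the relaxation has no solution of rank one, while the nonsmooth problem has a single pair of local minimizers. In this range a trust region algorithm on a quadratic penalty reaches the global minimum within $\varepsilon$, whp, in a number of iterations polynomial in $n$ and $1/\varepsilon$.

Two questions remain. The first is whether nonglobal local minimizers exist whp when $m\gg n^{2/3}$, as their mean number suggests. The second is whether the same two scales hold for non-Gaussian matrices, where the orthogonal invariance used in Proposition 3.4 may fail.
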